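# The optimal local rate of SQP methods with continuous convexification when strict complementarity fails

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast sequential quadratic programming (SQP) can converge under the strict Mangasarian–Fromovitz constraint qualification and the second-order sufficient condition, when its matrices come from a rule that is continuous and positive definite at the primal-dual solution. The rule may be tailored to the problem. Suppose that the Hessian of the Lagrangian has spectrum in $[-\ell,L]$ and curvature at least $\mu$ on the critical cone, where $0<\mu<L$ and $\ell>0$. We prove that the optimal worst-case linear rate of the full-step iteration is exactly
$$\rho^*=\frac{\ell(L-\mu)}{2\mu L+\ell(L+\mu)}.$$
Scaled eigenvalue clipping comes arbitrarily close to this rate. Conversely, we construct a single quadratic program on which every such rule is slower than $\rho^*$ from an open set of starting points. Six variables suffice when $\rho^*\ge 2\sqrt2/3$. On this program the lower bound also holds, per subproblem solved, for the nonmonotone method of Shen, Zhang, Wang and Shao equipped with any such rule.

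**Keywords** Sequential quadratic programming · Convexification · Lower bound · Strict MFCQ · Strict complementarity

**Mathematics Subject Classification** 90C30 · 90C55

## 1 Introduction

We study the local behavior of SQP methods for
$$(\mathrm{NLP})\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le 0,\ i\in\mathcal I,$$
where $\mathcal E$ and $\mathcal I$ are finite and all functions are twice continuously differentiable. Let $x^*$ be a Karush–Kuhn–Tucker (KKT) point with multiplier $\lambda^*$. Write $H$ for the Hessian of the Lagrangian at $(x^*,\lambda^*)$ and $\mathcal C$ for the critical cone.

Shen, Zhang, Wang and Shao [16] analyze a nonmonotone SQP method whose matrices $B_k$ are bounded and uniformly positive definite. Their local theory assumes the strict Mangasarian–Fromovitz constraint qualification (SMFCQ) and the second-order sufficient condition (SOSC), but not strict complementarity. They derive superlinear convergence from a projected Dennis–Moré condition, following Fernández, Izmailov and Solodov [6]. They also observe that matrices satisfying this condition are hard to find [16, Remark 5.3].

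Under strict complementarity, positive definiteness costs nothing. The cone $\mathcal C$ is a subspace, and a single positive definite matrix, the Hessian of an augmented Lagrangian, reproduces $H$ on it [12]. Structured convexifications with the same aim are developed in [17]. Without strict complementarity, $H$ may be indefinite on the span of $\mathcal C$. Bonnans [3] proved superlinear convergence in this case with exact Hessians, and hence with possibly nonconvex subproblems. We ask how much speed is lost if the subproblems must be convex.

Several linear rates are known for prescribed matrices. Anitescu [1] obtains R-linear convergence under the MFCQ and quadratic growth. Bai and Mei [2] give an explicit rate for scalar matrices and equality constraints, and Nurkanović [13] obtains linear convergence when the Hessian error is small. The closest work is that of Messerer, Baumgärtner and Diehl [11]; see also [8, Theorem 3]. They find the exact rate of a given Hessian approximation under the linear independence constraint qualification (LICQ) and strict complementarity. These results do not identify the best rate over all approximations when strict complementarity fails.

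We do so for *continuous rules*, that is, for matrices $B_k=\mathcal B(x_k,\lambda_k)$ with $\mathcal B$ continuous and positive definite at $(x^*,\lambda^*)$. Examples are constant matrices, regularized Gauss–Newton matrices, and shifted, clipped or mirrored Hessians, provided they are positive definite at the solution. The rule may use complete knowledge of the problem and its solution. Our results are the following.

1. Under the SMFCQ, the local rate of the full-step iteration with a continuous rule is a singular value relative to $\mathcal C$, truncated at one (Theorem 4.2). This removes the LICQ and strict complementarity from the formula of [11].
2. Over the class described in the abstract, the optimal worst-case rate of a continuous rule is $\rho^*$, and one quadratic program attains the worst case (Theorems 5.1 and 5.2). In the worst case, therefore, no such rule improves on scaled eigenvalue clipping, which ignores the constraint gradients.
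3. The supremum remains $\rho^*$ if the LICQ is imposed. Up to an arbitrarily small loss, the lower bound also holds for constant semidefinite matrices, and on an open set of homogeneous quadratic programs (Sect. 5.3).
4. On the extremal program, the line search and the correction step of [16] do not help any continuous rule to beat $\rho^*$ per subproblem solved (Theorem 6.1).

The lower bounds do not cover matrices whose limit depends on the run, such as BFGS matrices, or rules that jump with the active set.

Several ingredients have antecedents. Singular values relative to cones are studied by Seeger and Sossa [15], and the limiting iteration of Sect. 4 is a projected power iteration as in [4]. For $\mathcal C=\mathbb R^n_+$, the rate of a matrix $B$ vanishes precisely when $H-B$ is entrywise nonnegative. The mere existence of a loss is thus related to the classical copositive matrices that are not sums of a semidefinite and a nonnegative matrix [5, 9]. Our subject is the exact size of the loss. Our certificate of optimality is in the spirit of the criterion of Forsythe and Straus [7] for best diagonal scalings.

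Section 2 fixes the assumptions and Sect. 3 describes the methods. Section 4 computes the rate of a given rule, and Sect. 5 optimizes over rules. The nonmonotone method is treated in Sect. 6, and Sect. 7 concludes.

**Notation** The Euclidean norm is $\|\cdot\|$. For symmetric $B\succeq0$ we put $\langle u,v\rangle_B=u^TBv$ and $\|v\|_B=\langle v,v\rangle_B^{1/2}$. Coordinate vectors are denoted by $e_i$ and the vector of ones by $\mathbf 1$. Inequalities between vectors are entrywise.

## 2 Preliminaries

Let $\mathcal L(x,\lambda)=f(x)+\sum_i\lambda_ic_i(x)$, so that $H=\nabla^2_{xx}\mathcal L(x^*,\lambda^*)$. Divide the inequalities active at $x^*$ into $\mathcal A^+$, where $\lambda_i^*>0$, and $\mathcal A^0$, where $\lambda^*_i=0$. Strict complementarity means $\mathcal A^0=\emptyset$. The critical cone is
$$\mathcal C=\{v:\ \nabla c_i(x^*)^Tv=0,\ i\in\mathcal E\cup\mathcal A^+;\ \ \nabla c_i(x^*)^Tv\le0,\ i\in\mathcal A^0\}.$$

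**Definition 2.1** (i) The SMFCQ holds if the gradients $\nabla c_i(x^*)$, $i\in\mathcal E\cup\mathcal A^+$, are linearly independent, and some $z$ orthogonal to them satisfies $\nabla c_i(x^*)^Tz<0$ for all $i\in\mathcal A^0$.

(ii) The SOSC holds if $v^THv>0$ for all $v\in\mathcal C\setminus\{0\}$.

*Remark 2.1* The SMFCQ implies that $\lambda^*$ is the only multiplier [10]. It also implies the MFCQ: the equality gradients are linearly independent, and some $z$ orthogonal to them has $\nabla c_i(x^*)^Tz<0$ for every active inequality.

**Definition 2.2** For $0<\mu<L$ and $\ell>0$, the class $\mathcal P(\mu,L,\ell)$ consists of the problems (NLP), of any size, with a distinguished KKT point at which the SMFCQ holds and
$$-\ell I\preceq H\preceq LI,\qquad v^THv\ge\mu\|v\|^2\quad\text{for all } v\in\mathcal C .$$
We set
$$K=\frac{L(\mu+\ell)}{\mu(L+\ell)}>1,\qquad \rho^*=\frac{K-1}{K+1}=\frac{\ell(L-\mu)}{2\mu L+\ell(L+\mu)}. \tag{2.1}$$

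Every KKT point satisfying the SMFCQ and the SOSC belongs to such a class. As $\ell\to0$, the number $\rho^*$ tends to zero. As $\ell\to\infty$, it tends to $(L-\mu)/(L+\mu)$, the familiar rate of the gradient method.

## 3 Algorithms

### 3.1 The full-step iteration

Both methods below use the subproblem
$$\mathrm{QP}(x,B)\qquad \begin{cases}\min_d & \nabla f(x)^Td+\tfrac12d^TBd\\ \text{s.t.} & c_i(x)+\nabla c_i(x)^Td=0,\ i\in\mathcal E,\\ & c_i(x)+\nabla c_i(x)^Td\le0,\ i\in\mathcal I.\end{cases}$$

**Definition 3.1** A *continuous rule* is a map $\mathcal B$ from pairs $(x,\lambda)$ to symmetric matrices that is continuous at $(x^*,\lambda^*)$ and whose *limit matrix* $B=\mathcal B(x^*,\lambda^*)$ is positive definite.

A *run* is a sequence with $x_{k+1}=x_k+d_k$, where $d_k$ solves $\mathrm{QP}(x_k,B_k)$ with $B_k=\mathcal B(x_k,\lambda_k)$, and $\lambda_{k+1}$ is a multiplier of this subproblem.

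The number $\operatorname{rate}(\mathcal B)$ is the infimum of those $\theta\in(0,1)$ for which, with some constant $c$, all runs starting near $(x^*,\lambda^*)$ are well defined and satisfy
$$\|x_k-x^*\|\le c\,\theta^k\|x_0-x^*\|\quad\text{for all }k. \tag{3.1}$$
If there is no such $\theta$, we put $\operatorname{rate}(\mathcal B)=1$.

### 3.2 The nonmonotone method

We need Algorithm A of [16] only for affine constraints and a feasible starting point. All trial points are then feasible, so its test on the constraint violation is always passed. Its switching condition holds by [16, Lemma 4.5]. Near $x^*$ its bound on the step is inactive, and its subproblem is $\mathrm{QP}(x_k,B_k)$.

An iteration first tries $x_k+d_k$. If this point is rejected, it tries $x_k+d_k+\tilde d$, where the correction $\tilde d$ solves $\mathrm{QP}(x_k+d_k,\tilde B)$. It backtracks only if both points are rejected. By [16, (3.5)], either trial point $x$ is accepted whenever
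$$f(x)\le f(x_k)-\omega\|d_k\|^\nu, \tag{3.2}$$
where $\omega>0$ and $\nu\in(2,3]$ are constants of the algorithm.

We say that Algorithm A *uses the rule* $\mathcal B$ if each of its matrices is the value of $\mathcal B$ at the point of linearization and the most recent multiplier. As long as it does not backtrack, its points of linearization then form a run.

## 4 Local convergence for a given rule

In this section the SMFCQ holds and a matrix $B\succ0$ is fixed. Put $M=B-H$ and define
$$Tv=\arg\min_{u\in\mathcal C}\ \tfrac12u^TBu-u^TMv,$$
$$\rho(B)=\max\{u^TMv:\ u,v\in\mathcal C,\ \|u\|_B\le1,\ \|v\|_B\le1\}. \tag{4.1}$$
The vector $Tv$ is the $B$-orthogonal projection of $B^{-1}Mv$ onto $\mathcal C$. Hence $T$ is positively homogeneous and Lipschitz continuous, and
$$u^TMv\le\langle u,Tv\rangle_B\quad\text{for all }u\in\mathcal C,\quad\text{with equality for }u=Tv. \tag{4.2}$$

The first lemma identifies $T$ as the linearization of an SQP step. It is a sensitivity computation of a standard kind (cf. [3]).

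**Lemma 4.1** *For $(x,B')$ near $(x^*,B)$, the problem $\mathrm{QP}(x,B')$ has a unique solution $d$. As $(x,B')\to(x^*,B)$, uniformly over its multipliers $\lambda$,*
$$\|d\|+\|\lambda-\lambda^*\|=\mathcal O(\|x-x^*\|),\qquad x+d-x^*=T(x-x^*)+o(\|x-x^*\|).$$

*Proof* For $x=x^*$ we have $d=0$ and $\lambda=\lambda^*$. It therefore suffices to show that every sequence $(x_j,B_j)\to(x^*,B)$ with $t_j=\|x_j-x^*\|>0$, and with any choice of multipliers, has a subsequence along which the assertions hold.

Let $z$ be the vector of Remark 2.1. Since the equality gradients are independent, the linearized equalities have solutions $p_j=\mathcal O(t_j)$, and there are $z_j\to z$ with $\nabla c_i(x_j)^Tz_j=0$ for $i\in\mathcal E$. For a large constant $R$ and all large $j$, the vector $p_j+Rt_jz_j$ is feasible for the subproblem. The subproblem thus has a unique solution $d_j$.

Comparison with this feasible vector shows that $\{d_j\}$ is bounded and that each limit point $\bar d$ satisfies $\nabla f(x^*)^T\bar d+\frac12\|\bar d\|_B^2\le0$. Since $\bar d$ satisfies the linearized constraints at $x^*$, the KKT conditions give $\nabla f(x^*)^T\bar d\ge0$. Hence $d_j\to0$.

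The multipliers $\lambda_j$ therefore vanish eventually on the constraints inactive at $x^*$. They are bounded by the MFCQ, and their limit points are multipliers at $x^*$. So $\lambda_j\to\lambda^*$, and the constraints in $\mathcal A^+$ are eventually active in the subproblem.

Let $s_j=t_j+\|d_j\|+\|\lambda_j-\lambda^*\|$. Pass to a subsequence along which
$$(x_j-x^*,\ d_j,\ \lambda_j-\lambda^*)/s_j\to(v,d,\xi)\ne0,$$
and put $u=v+d$. Taking limits in the scaled KKT conditions of the subproblem gives $u\in\mathcal C$ and
$$Bu-Mv+\sum_i\xi_i\nabla c_i(x^*)=0,\qquad \xi_i\ge0,\quad \xi_i\nabla c_i(x^*)^Tu=0\quad(i\in\mathcal A^0),$$
with $\xi_i=0$ for inactive constraints. These conditions say that $u=Tv$.

If $v=0$, then $u=d=0$, and $\lambda^*+s\xi$ is a multiplier at $x^*$ for small $s>0$. Uniqueness of $\lambda^*$ forces $\xi=0$, a contradiction. Hence $v\ne0$ and $s_j=\mathcal O(t_j)$, which is the first estimate. The second follows from $u=Tv$ and the continuity and homogeneity of $T$. □

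*Remark 4.1* Consider a continuous rule with limit matrix $B$, and let $\eta>0$. Suppose that $\lambda_0$ is close enough to $\lambda^*$ and that $x_0,\dots,x_k$ lie in a small enough neighborhood of $x^*$, independent of $k$. Then $\|B_k-B\|\le\eta$. This follows by induction from the first estimate of Lemma 4.1.

Write $r(v)=\|Tv\|_B/\|v\|_B$ for $v\neq0$. The next lemma shows that this ratio never decreases along an orbit in $\mathcal C$.

**Lemma 4.2** *(i) $\rho(B)=\max\{\|Tv\|_B: v\in\mathcal C,\ \|v\|_B\le1\}$.*

*(ii) If $v\in\mathcal C$ and $Tv\ne0$, then $r(Tv)\ge r(v)$, and equality implies $T^2v=r(v)^2v$.*

*(iii) The set $\Sigma$ of values $r(v)$ at which equality occurs in (ii) is finite.*

*Proof* By (4.2), $\|Tv\|_B=\max\{u^TMv:u\in\mathcal C,\ \|u\|_B\le1\}$, which gives (i). For $v\in\mathcal C$, two applications of (4.2) and the symmetry of $M$ yield
$$\|Tv\|_B^2=v^TM\,Tv\le\langle v,T^2v\rangle_B\le\|v\|_B\|T^2v\|_B. \tag{4.3}$$
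Together with the equality case of the Cauchy–Schwarz inequality, this proves (ii).

For (iii), suppose that equality holds. Let $F$ and $G$ be the faces of $\mathcal C$ containing $v$ and $Tv$ in their relative interiors. Let $P_F$ and $P_G$ be the $B$-orthogonal projectors onto their spans. Then $Tv=P_GB^{-1}Mv$ and $r(v)^2v=P_FB^{-1}M\,Tv$. So $r(v)^2$ is an eigenvalue of $P_FB^{-1}MP_GB^{-1}M$, and $\mathcal C$ has finitely many faces. □

For a rule that is merely continuous, the errors in Lemma 4.1 need not be summable. The following theorem shows that they still cannot wear down the ratio $r$.

**Theorem 4.1** *Let the SMFCQ hold. Write $v=x-x^*$ and $v^+=x+d-x^*$, where $d$ solves $\mathrm{QP}(x,B')$.*

*(i) If $\theta>\rho(B)$, there are $\eta>0$, $R\ge0$ and a function $V$ with $\|\cdot\|_B\le V\le(1+R)\|\cdot\|_B$ such that $V(v^+)\le\theta V(v)$ whenever $\|v\|\le\eta$ and $\|B'-B\|\le\eta$.*

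*(ii) If $0<\theta<\rho(B)$, there are $\eta>0$ and an open cone $U\subset\{v\ne0:r(v)>\theta\}$ that meets $\mathcal C$ such that*
$$v^+\in U\quad\text{and}\quad\|v^+\|_B\ge\theta\|v\|_B$$
*whenever $v\in U$, $\|v\|\le\eta$ and $\|B'-B\|\le\eta$.*

*Proof* Distances are measured in the $B$-norm. Given $\varepsilon>0$, Lemma 4.1 provides $\eta$ such that
$$\|v^+-Tv\|_B\le\varepsilon\|v\|_B. \tag{4.4}$$

(i) Let $\Lambda$ be a Lipschitz constant of $T$. Put $R=\Lambda/\theta$ and $V(v)=\|v\|_B+R\operatorname{dist}(v,\mathcal C)$. Comparing $v$ with its projection onto $\mathcal C$ gives $\|Tv\|_B\le\rho(B)\|v\|_B+\Lambda\operatorname{dist}(v,\mathcal C)$. Since $Tv\in\mathcal C$, it follows from (4.4) that
$$V(v^+)\le\big(\rho(B)+(1+R)\varepsilon\big)\|v\|_B+\Lambda\operatorname{dist}(v,\mathcal C).$$
For small $\varepsilon$ the right-hand side is at most $\theta V(v)$.

(ii) Choose $\theta'\in(\theta,\rho(B))\setminus\Sigma$. For $\delta\ge0$ consider the compact set
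$$S_\delta=\{v:\ \|v\|_B=1,\ r(v)\ge\theta',\ \operatorname{dist}(v,\mathcal C)\le\delta\}.$$
By Lemma 4.2, $S_0$ is nonempty and $r(Tv)>\theta'$ on $S_0$. The function $r\circ T$ is continuous on each $S_\delta$, and these sets decrease to $S_0$ as $\delta\downarrow0$. Hence $r(Tv)>\theta'$ on $S_\delta$ for some $\delta>0$. Define
$$U=\{v\ne0:\ r(v)>\theta',\ \operatorname{dist}(v,\mathcal C)<\delta\|v\|_B\}.$$
This open cone contains the nonempty compact set $T(S_\delta)\subset\mathcal C$. It therefore contains the closed $\varepsilon$-neighborhood of $T(S_\delta)$ for some $\varepsilon\in(0,\theta'-\theta)$. If $v\in U$, then $v/\|v\|_B\in S_\delta$, and both conclusions follow from (4.4). □

**Theorem 4.2** *Under the SMFCQ, a continuous rule with limit matrix $B$ has $\operatorname{rate}(\mathcal B)=\min\{\rho(B),1\}$.*

*Proof* If $\rho(B)<\theta<1$, then (3.1) follows by induction from Theorem 4.1(i) and Remark 4.1.

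Conversely, suppose that (3.1) holds for some $\theta_0<\min\{\rho(B),1\}$. Runs starting close enough to $(x^*,\lambda^*)$ then stay in any prescribed neighborhood. Apply Remark 4.1 and Theorem 4.1(ii) with $\theta\in(\theta_0,\rho(B))$. For small $x_0-x^*\in U$ we obtain $\|x_k-x^*\|_B\ge\theta^k\|x_0-x^*\|_B$ for all $k$, which contradicts (3.1). □

*Remark 4.2* If $\mathcal C$ is a subspace, $\rho(B)$ is the least $\theta\geq 0$ with $-\theta B\preceq B-H\preceq\theta B$ on $\mathcal C$. This is the formula of [8, 11]. Note also that Theorem 4.1(ii) does not depend on how $B'$ is chosen. It applies to any update for as long as the matrices stay near $B$.

## 5 The optimal rate

### 5.1 The upper bound

**Lemma 5.1** *Let $B\succ0$ and $\theta\ge0$. If $H\preceq(1+\theta)B$, and $v^THv\ge(1-\theta)\|v\|_B^2$ for all $v\in\mathcal C$, then $\rho(B)\le\theta$.*

*Proof* For $u,v\in\mathcal C$ put $m=(u+v)/2\in\mathcal C$ and $w=(u-v)/2$. Then
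$$u^TMv=m^TMm-w^TMw\le\theta\big(\|m\|_B^2+\|w\|_B^2\big)=\tfrac\theta2\big(\|u\|_B^2+\|v\|_B^2\big).\qquad\square$$

For a symmetric matrix $X$ and $\varepsilon>0$, let $[X]_\varepsilon$ be obtained by raising all eigenvalues below $\varepsilon$ to $\varepsilon$. With $K_\varepsilon=K+\varepsilon/\mu$, *scaled clipping* is the continuous rule
$$\mathcal B_\varepsilon(x,\lambda)=\frac{K_\varepsilon+1}{2K_\varepsilon}\,\big[\nabla^2_{xx}\mathcal L(x,\lambda)\big]_\varepsilon. \tag{5.1}$$

**Theorem 5.1** *On every problem in $\mathcal P(\mu,L,\ell)$ we have $\operatorname{rate}(\mathcal B_\varepsilon)\le(K_\varepsilon-1)/(K_\varepsilon+1)$. The unscaled rule $[\nabla^2_{xx}\mathcal L]_\varepsilon$ has rate at most $1-1/K_\varepsilon$.*

*Proof* By convexity, $\max\{t,0\}\le L(t+\ell)/(L+\ell)$ for $t\in[-\ell,L]$. Thus
$$H\preceq[H]_\varepsilon\preceq\frac{L}{L+\ell}(H+\ell I)+\varepsilon I.$$
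For $v\in\mathcal C$ we have $\|v\|^2\le v^THv/\mu$, and hence $v^T[H]_\varepsilon v\le K_\varepsilon v^THv$. Lemma 5.1 now applies to the scaled matrix with $\theta=(K_\varepsilon-1)/(K_\varepsilon+1)$, and to the unscaled one with $\theta=1-1/K_\varepsilon$. Theorem 4.2 completes the proof. □

### 5.2 The lower bound

We begin with a certificate that bounds $\rho(B)$ for all $B$ at once.

**Lemma 5.2** *Let $(m_j,w_j)$ be finitely many pairs with $m_j\ne0$ and $m_j\pm w_j\in\mathcal C$. Suppose that, for some $K'>0$,*
$$\sum_jm_j^THm_j\le\sum_jw_j^THw_j,\qquad \sum_jm_jm_j^T\succeq K'\sum_jw_jw_j^T. \tag{5.2}$$
*Then $\rho(B)\ge(K'-1)/(K'+1)$ for every $B\succ0$. The inequality is strict if the two sides of the matrix inequality differ.*

*Proof* Put $\alpha=\sum_j\|m_j\|_B^2>0$ and $\beta=\sum_j\|w_j\|_B^2$. Taking the trace of the matrix inequality against $B$ gives $\alpha\ge K'\beta$, with strict inequality in the case stated last. With $u_j=m_j+w_j$ and $v_j=m_j-w_j$, the first inequality in (5.2) gives
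$$\alpha-\beta\le\sum_ju_j^TMv_j\le\rho(B)\sum_j\|u_j\|_B\|v_j\|_B\le\rho(B)(\alpha+\beta). \tag{5.3}$$
So $\rho(B)\ge(\alpha-\beta)/(\alpha+\beta)$, and the claims follow. □

We need a convex cone that carries such a certificate with $K'=K$ and on which $H$ keeps its curvature $\mu$. It will be built from the following vectors.

**Lemma 5.3** *Let $0<\tau<1$ and $s=(1+\tau)/(1-\tau)$, and let $q\ge1+s^2$ be an integer. There are pairs $(a_j,b_j)$, $j=1,\dots,N$, which together span $\mathbb R^q$ and satisfy*
$$\|a_j\|=\|b_j\|=1,\qquad a_j^Tb_j=0,\qquad a_j\pm\tau b_j\ge0, \tag{5.4}$$
$$\sum_ja_ja_j^T=\sum_jb_jb_j^T. \tag{5.5}$$
*If $q=3$, one can take $N=3$.*

*Proof* On the nonnegative unit vectors $p\in\mathbb R^q$ with $p_1=0$, the sum $\mathbf 1^Tp$ takes every value in $[1,\sqrt{q-1}]$. Choose such a $p$ with $\mathbf 1^Tp=s$, and put
$$a=\frac{e_1+\tau p}{\sqrt{1+\tau^2}},\qquad b=\frac{p-\tau e_1}{\sqrt{1+\tau^2}}. \tag{5.6}$$
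These vectors are orthonormal. The vector $a-\tau b$ is a positive multiple of $e_1$, and $a+\tau b$ is a positive multiple of $(1-\tau^2)e_1+2\tau p$. So (5.4) holds for $(a,b)$. Since $1+\tau s=s-\tau$, we also have $\mathbf 1^Ta=\mathbf 1^Tb$.

Let $(a_j,b_j)$ be the images of $(a,b)$ under all coordinate permutations or, if $q=3$, under the three cyclic shifts. They span $\mathbb R^q$, because the vectors $a_j-\tau b_j$ include multiples of all coordinate vectors. In either case, both sides of (5.5) are linear combinations of $I$ and $\mathbf 1\mathbf 1^T$. They have the same trace and the same sum of entries, so they are equal. □

Now let $\tau\in[K^{-1/2},1)$, and take any spanning family that satisfies (5.4). Define $\gamma>0$ by $\gamma^2=(L-\mu)/(\mu+\ell)$. By (2.1),
$$L-\ell\gamma^2=L/K. \tag{5.7}$$
In $\mathbb R^q\times\mathbb R^N$, let
$$H=\begin{pmatrix}LI_q&0\\0&-\ell I_N\end{pmatrix},\qquad \mathcal C=\operatorname{cone}\{(a_j\pm\tau b_j,\ \pm\gamma e_j):\ j=1,\dots,N\}, \tag{5.8}$$
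where the two signs are independent. By the Minkowski–Weyl theorem, $\mathcal C=\{x:Ax\ge0\}$ for a matrix $A$ with nonzero rows. We consider the program
$$\min_x\ \tfrac12x^THx\quad\text{s.t.}\quad -Ax\le0. \tag{5.9}$$

**Lemma 5.4** *Problem (5.9), with $x^*=0$ and $\lambda^*=0$, belongs to $\mathcal P(\mu,L,\ell)$ and has critical cone $\mathcal C$. If $\sum_ja_ja_j^T\succeq\kappa\sum_jb_jb_j^T$ with $\kappa>0$, then*
$$\rho(B)>\frac{\kappa K-1}{\kappa K+1}\quad\text{for every }B\succ0.$$

*Proof* All constraints are active with zero multiplier, so the critical cone is $\mathcal C$. The generators span the whole space. Hence $\mathcal C$ has an interior point $z_0$, and $Az_0>0$ gives the SMFCQ.

Every $x=(y,z)\in\mathcal C$ can be written with
$$y=\sum_j(s_ja_j+t_jb_j),\qquad |t_j|\le\tau s_j,\qquad|z_j|\le\gamma s_j .$$
By (5.4) each summand is a nonnegative vector, so the summands have nonnegative inner products. Therefore
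$$\|y\|^2\ge\sum_j(s_j^2+t_j^2)\ge\|z\|^2/\gamma^2 .$$
This says that $(L-\mu)\|y\|^2\ge(\mu+\ell)\|z\|^2$, that is, $x^THx\ge\mu\|x\|^2$.

For the lower bound, use the $2N$ pairs
$$m_j^\pm=(a_j,\ \pm\gamma e_j),\qquad w_j^\pm=(K^{-1/2}b_j,\ 0). \tag{5.10}$$
Since $K^{-1/2}\le\tau$, each pair satisfies $m\pm w\in\mathcal C$. By (5.7), each also satisfies $m^THm=L/K=w^THw$. The off-diagonal blocks cancel in the sum over the two signs, and so
$$\sum mm^T-\kappa K\sum ww^T=2\begin{pmatrix}\sum_ja_ja_j^T-\kappa\sum_jb_jb_j^T&0\\0&\gamma^2I_N\end{pmatrix}.$$
This matrix is positive semidefinite and nonzero. Apply Lemma 5.2. □

We can now prove the main result.

**Theorem 5.2** *Let $0<\mu<L$ and $\ell>0$. There is a quadratic program in $\mathcal P(\mu,L,\ell)$ on which every continuous rule satisfies*
$$\rho^*<\operatorname{rate}(\mathcal B)<1 .$$
*If $K\ge17+12\sqrt2$, or equivalently $\rho^*\ge2\sqrt2/3$, it can be chosen with six variables. For all $\mu,L,\ell$ as above,*
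$$\max_{\mathcal P(\mu,L,\ell)}\ \ \inf_{\mathcal B\ \mathrm{continuous}}\ \operatorname{rate}(\mathcal B)=\rho^*. \tag{5.11}$$

*Proof* Take (5.9) with $\tau=K^{-1/2}$ and the vectors of Lemma 5.3. Lemma 5.4 with $\kappa=1$ gives $\rho(B)>\rho^*$ for all $B\succ0$.

To see that $\rho(B)<1$, let $g$ and $g'$ be two generators in (5.8). If their indices $j$ differ, then $g^THg'\ge0$ by (5.4). If the indices agree, then $g^THg'\ge L(1-\tau^2)-\ell\gamma^2=0$ by (5.7). Hence $u^THv\ge0$ for all $u,v\in\mathcal C$, and in (4.1) we have $u^TMv\le\langle u,v\rangle_B\le1$. Equality throughout would require $u=v\ne0$ and $u^THu=0$, contrary to the SOSC.

The bounds on the rate now follow from Theorem 4.2. Letting $\varepsilon\to0$ in Theorem 5.1 gives (5.11). Finally, $q=N=3$ is admissible when $s^2\le2$, that is, when $K\ge(1+\sqrt2)^4=17+12\sqrt2$. □

*Example 5.1* Take $L=37$, $\ell=35$ and $\mu=37/73$, so that $K=36$, and take $p=(0,3/5,4/5)$. Then $f(y,z)=\frac12(37\|y\|^2-35\|z\|^2)$ on $\mathbb R^3\times\mathbb R^3$. The feasible cone is generated by
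$$(185,0,0;\ \pm185,0,0),\qquad(175,36,48;\ \pm185,0,0)$$
and their images under simultaneous cyclic shifts of $y$ and $z$. Every continuous rule has rate greater than $35/37$, and scaled clipping approaches this value.

*Remark 5.1* Many convexifications only add a positive semidefinite matrix to the Hessian. If $B\succeq H$ on the program of Theorem 5.2, the pairs (5.10) satisfy
$$\sum\|m\|_B^2\ge K\sum\|w\|_B^2\ge K\sum w^THw=K\sum m^THm .$$
Some $m$ then has $m^TMm\ge(1-1/K)\|m\|_B^2$, so $\rho(B)\ge1-1/K$. By Theorem 5.1, the optimal worst-case rate among continuous rules with $B\succeq H$ is exactly $1-1/K$. Unscaled clipping approaches it without knowing $\mu$, $L$ or $\ell$.

### 5.3 Variants of the lower bound

The first proposition shows that the LICQ does not improve the value in (5.11), and that four variables nearly attain it when $K$ is large.

**Proposition 5.1** *(i) For every $\theta<\rho^*$ there is a quadratic program in $\mathcal P(\mu,L,\ell)$ that satisfies the LICQ and on which every continuous rule has rate greater than $\theta$.*

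*(ii) There is a quadratic program in $\mathcal P(\mu,L,\ell)$ with four variables on which every continuous rule has rate greater than $(K'-1)/(K'+1)$, where*
$$K'=K\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^2\ge K-4\sqrt K .$$

*Proof* (i) Choose $\mu'\in(\mu,L)$ so close to $\mu$ that the value $\rho^*$ for $(\mu',L,\ell)$ exceeds $\theta$. Let $(H,A)$ be the data of Theorem 5.2 for these parameters. For $\eta>0$ consider
$$\min_{x,\zeta}\ \tfrac12x^THx+\tfrac L2\|\zeta\|^2\quad\text{s.t.}\quad Ax+\eta\zeta\ge0 .$$
The constraint gradients are linearly independent.

For small $\eta$, the curvature on the feasible cone is at least $\mu$. Otherwise, a limit of feasible unit vectors as $\eta\to0$ would satisfy $Ax\ge0$ and $x^THx+L\|\zeta\|^2\le\mu$, although the left-hand side is at least $\mu'$. The pairs (5.10), extended by $\zeta=0$, remain a certificate for Lemma 5.2.

(ii) Take $\tau=K^{-1/2}$ and $q=N=2$. Use the pair (5.6) with $p=e_2$, together with its image under the exchange of coordinates. Then (5.4) holds. The matrices $\sum_ja_ja_j^T$ and $\sum_jb_jb_j^T$ both have the eigenvalues $(1\pm\tau)^2/(1+\tau^2)$. So Lemma 5.4 applies with $\kappa=(1-\tau)^2/(1+\tau)^2\ge1-4\tau$.

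In both parts, Theorem 4.2 converts the bound on $\rho(B)$ into a bound on the rate. □

The choice $\tau=K^{-1/2}$ is a boundary case, in which the first inequality of (5.2) is an equality. A wider cone makes the lower bound stable and extends it to singular matrices.

**Proposition 5.2** *Consider (5.9) with $\tau\in(K^{-1/2},1)$ and the vectors of Lemma 5.3, and let $0<\theta<\rho^*$.*

*(i) For all $(H',A')$ near $(H,A)$ with $H'$ symmetric, the corresponding program (5.9) satisfies the SMFCQ and the SOSC, and every continuous rule has rate at least $\theta$ on it.*

*(ii) Let $B\succeq0$ be such that $\mathrm{QP}(x,B)$ has a solution for every $x\in\mathcal C$. Then there is $x_0\in\mathcal C$ from which every full-step sequence with $B_k\equiv B$ satisfies $\|x_k\|_B\ge\theta^k\|x_0\|_B>0$.*

*Proof* Put $K'=(1+\theta)/(1-\theta)<K$, and choose $t\in(K^{-1/2},\tau]$ with $K't^2<1$. Replace $w_j^\pm$ in (5.10) by $(tb_j,0)$. The first inequality in (5.2) becomes strict. The common value in (5.5) is positive definite, because the vectors span $\mathbb R^q$. Hence $\sum mm^T\succ K'\sum ww^T$.

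(i) Add a small interior vector of $\mathcal C$ to every $m$. Both inequalities remain strict, and now $A(m\pm w)>0$. All these strict inequalities persist for nearby data. So does the SMFCQ, and the SOSC persists by compactness. Apply Lemma 5.2 and Theorem 4.2.

(ii) On (5.9), a full step from $x$ leads to a minimizer $Tx$ of $\frac12u^TBu-u^TMx$ over $u\in\mathcal C$. Relations (4.2) and (4.3) hold for any choice of minimizers. The seminorm $\|Tx\|_B$ does not depend on this choice, since the minimal value is $-\frac12\|Tx\|_B^2$. By (4.3), it suffices to find $x_0\in\mathcal C$ with $\|Tx_0\|_B\ge\theta\|x_0\|_B>0$.

Suppose there is none. We claim that $u^TMv\le\theta\|u\|_B\|v\|_B$ for all $u,v\in\mathcal C$. If $\|v\|_B>0$, this follows from (4.2). If $\|v\|_B=0$, it follows from $v^TMu\le\langle v,Tu\rangle_B=0$.

The computation (5.3), whose first inequality is now strict, gives $\alpha-\beta<\theta(\alpha+\beta)$. This means $\alpha<K'\beta$, which contradicts $\sum mm^T\succeq K'\sum ww^T$. □

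## 6 Local convergence of the nonmonotone method

A line search could conceivably move the iterates out of the slow cone $U$. We show that this does not happen for Algorithm A.

**Theorem 6.1** *Let the initial multiplier be sufficiently close to $\lambda^*$.*

*(i) Let Algorithm A use any continuous rule, with limit matrix $B$, on the program of Theorem 5.2. There is an open set of feasible starting points, depending on the rule and having $x^*=0$ in its closure, from which the algorithm never backtracks and converges to $0$. The point $x$ reached after $k$ subproblems satisfies*
$$\|x\|_B\ge(\rho^*)^k\|x_0\|_B .$$

*(ii) Let Algorithm A use the rule (5.1) on a problem in $\mathcal P(\mu,L,\ell)$ with affine constraints. From every feasible point near $x^*$, it accepts the first trial point at each iteration. It therefore obeys the bound of Theorem 5.1.*

*Proof* (i) Write $\rho=\rho(B)\in(\rho^*,1)$. If $v\in\mathcal C\setminus\{0\}$ has $r(v)=\rho$, Lemma 4.2 gives $T^2v=\rho^2v$. Hence
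$$f(v)-f(T^2v)=(1-\rho^4)f(v)>0 .$$
By compactness, there are $\theta\in(\rho^*,\rho)$ and $c>0$ such that
$$f(v)-f(T^2v)\ge2c\|v\|_B^2\quad\text{for all }v\in\mathcal C\setminus\{0\}\text{ with }r(v)\ge\theta. \tag{6.1}$$

Let $U$ be the cone of Theorem 4.1(ii) for this $\theta$. Since $U$ is open and meets $\mathcal C$, the open cone $U\cap\operatorname{int}\mathcal C$ is nonempty. Consider a run from a sufficiently small point of this cone. By Theorem 4.1 and Remark 4.1, it stays in $U\cap\mathcal C$ and in a prescribed neighborhood of $0$. It converges to $0$, and each step multiplies the $B$-norm by at least $\theta$.

Let $x$ be a point of the run, $d$ its step, and $x^{++}$ the point two steps later. Lemma 4.1 gives $d=\mathcal O(\|x\|)$ and $x^{++}=T^2x+o(\|x\|)$. By (6.1) and $\nu>2$,
$$f(x)-f(x^{++})\ge c\|x\|_B^2\ge\omega\|d\|^\nu$$
if the neighborhood is small enough. Thus, whenever the first trial point is rejected, the second satisfies (3.2), and Algorithm A follows the run. It does not stop, because every KKT point of (5.9) satisfies $x^THx=0$ and is therefore the origin.

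(ii) Here $H=\nabla^2f(x^*)$, and the proof of Theorem 5.1 gives $H\preceq(1+\theta)B$ with $\theta<1$. The zero step is feasible for the subproblem, so $\nabla f(x_k)^Td_k\le-d_k^TB_kd_k$. Near the solution, Taylor's formula yields
$$f(x_k+d_k)-f(x_k)\le-\tfrac14(1-\theta)\|d_k\|_B^2\le-\omega\|d_k\|^\nu .$$
Hence (3.2) holds along the whole run, which stays near the solution by Theorem 5.1. □

*Remark 6.1* The Dennis–Moré condition of [6] is $P_{\mathcal C}((H-B_k)d_k)=o(\|d_k\|)$, where $P_{\mathcal C}$ is the Euclidean projection; see also [14, (1.4)]. Under the SOSC and primal-dual convergence, it characterizes primal superlinear convergence. By Theorem 6.1(i), no continuous rule can guarantee it on the program of Theorem 5.2. This accounts, within this class of rules, for the difficulty noted in [16, Remark 5.3].

Assumption (A6) of [16] prints the difference of the matrices in the opposite order, which matters when $\mathcal C$ is not a subspace. For $\min\{x^2/2:x\ge0\}$ with $B_k=2$ and $x_0>0$, the printed condition holds while the error is only halved at each step. None of our proofs uses either form.

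## 7 Conclusion

Under the SMFCQ and the SOSC, continuous positive definite convexification has the exact worst-case rate $\rho^*$ for full-step SQP. Scaled eigenvalue clipping approaches this rate, and on one quadratic program no continuous rule reaches it. The same value governs the nonmonotone method of [16], per subproblem solved, for affine constraints and feasible starting points. A local theory that guarantees a better rate on the whole class $\mathcal P(\mu,L,\ell)$ with full steps must therefore give up either positive definiteness or continuity of the matrices at the solution. We have not determined the exact value in each fixed dimension, or the best rate when extrapolation such as Anderson acceleration [8] is allowed.
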